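\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}

\title{\LARGE \bf Flat Outputs That Contain the End-Effector Pose:\\ A Generic Aerial Manipulator Needs Five Joints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-rotor with parallel thrust axes and an actuated serial arm of $k$ revolute joints is differentially flat, but its standard flat outputs omit the end-effector pose. We ask whether the pose can be completed to a flat output, locally and at positive thrust, by functions of any differential order. For a generic arm this is possible if and only if $k\geq5$. For generic arms with $2$, $3$ and $4$ joints, the least number of internal states left by any completion is exactly $4$, $3$ and $2$. For every arm, flat completions exist near all motions through a regular configuration exactly when the vehicle can tilt in two directions while the end-effector and the center of mass stay fixed. The same condition decides whether a flat completion exists near some hover, except possibly for arms whose only such tilting follows great circles. The results also hold when the contact wrench is added to the task.
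\end{abstract}

\section{INTRODUCTION}

An aerial manipulator is a multi-rotor that carries a robot arm. It is flown for the sake of its end-effector. Inspection, grasping and tool use are specified by the pose of that body and by the wrench it exchanges with the environment. The vehicle, however, pushes along one axis only, and must tilt to accelerate sideways.

Wei, H\aa rderup and Burdick \cite{wei} used Lagrangian reduction to show that such a system is flat for any arm, with the total linear momentum, the yaw and the joint angles as flat outputs. Welde, Paulos and Kumar \cite{wpk} proved flatness with the position of the center of mass (CoM) in place of the momentum. Neither output contains the end-effector pose. A prescribed pose trajectory leaves differential equations to be solved, and \cite{wpk} studies these internal dynamics and their stability.

Are the internal dynamics forced by the mechanism, or can a better choice of the remaining outputs remove them? Two joints already give six inputs for the six coordinates of the pose. Each further joint gives one more output, which may depend on any number of derivatives. We show that no such choice removes the internal dynamics of a generic arm with fewer than five joints, and we find exactly how many internal states remain (Theorem~\ref{thm:generic}). This follows largely from criteria for individual arms (Theorems~\ref{thm:all} and~\ref{thm:local}), which involve only the kinematics of the CoM and the thrust axis as seen from the end-effector. One class of arms is covered by the first criterion but not by the second; see Section~\ref{sec:discussion}.

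Earlier work gives sufficient conditions. The pose is a flat output for a class of two-joint designs whose CoM is fixed in the end-effector frame \cite{wk}. Other special classes are treated in \cite{yuksel,yu}. Tariq and Akhtar \cite{tariq} replace the three joint angles of an arm by coordinates of the end-effector position, keeping the CoM and the yaw. Our positive result is a substitution of the same kind. The main contribution is the converse, together with the exact counts. We know of no earlier obstruction for this problem that covers outputs of arbitrary order.

The standard test for non-flatness is the ruled manifold criterion \cite{sluis,rouchon}. Our equations pass this test, because they are affine in the thrust. Moreover, no bound on the order of a flat output is available in advance \cite{ap}. We compare highest derivatives, a method that goes back to Hilbert \cite{hilbert} and is developed in \cite{rouchon,ap}, and carry the comparison past the ruling. For generic four-joint arms this excludes even a single internal state. Our count is a relative form of the defect of Fliess, L\'evine, Martin and Rouchon \cite{flmr}.

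Section~\ref{sec:system} specifies the systems. Section~\ref{sec:kin} introduces their kinematic invariants, and Section~\ref{sec:dyn} reduces the dynamics and defines completions. Section~\ref{sec:flat} contains the theorems, their proofs and a discussion.

\section{System Description}\label{sec:system}

We use the model of \cite{wei}, with an arbitrary mounting point and direction for the first joint.

\begin{definition}[Aerial manipulator]
An aerial manipulator is a serial chain of $k+1$ rigid bodies of positive mass in uniform gravity such that:
\begin{itemize}
\item its $k$ joints are revolute and have independent torque inputs;
\item one end body, the vehicle, receives an arbitrary torque and a positive thrust along a body-fixed axis;
\item the other end body, the end-effector, is either free or subject to a contact wrench with force $f$.
\end{itemize}
No other forces act, and the inputs have no upper bounds.
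\end{definition}

The configuration consists of the end-effector position $p\in\R^3$, its orientation $E\in SO(3)$, and the joint angles $\eta\in\mathbb{T}^k$. We write $\hat u$ for the matrix of $u\times(\cdot)$, and $\dot E=E\hat\Omega$.

The \emph{task} $w$ is one of the following. In free flight, $w=(p,E)$ and $f=0$. In contact, the wrench is an arbitrary function of time, and $w$ consists of the pose and the wrench. All statements and proofs apply to both tasks.

\section{Kinematic Preliminary}\label{sec:kin}

\subsection{The Virtual Chain}

Number the bodies from the end-effector, body $0$, to the vehicle, body $k$. We work in the end-effector frame. At $\eta=0$, let joint $j$ have unit direction $u_j$ and pass through $o_j$, let body $j$ have mass $m_j$ and CoM $c_j$, and let $b_0$ be the unit thrust direction. Put $o_0=0$, $m=\sum m_j$, $R_0=I$ and $R_j=\exp(\eta_1\hat u_1)\cdots\exp(\eta_j\hat u_j)$. Summing over the bodies gives the overall CoM $x$ and the thrust direction $b$:
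\begin{gather}
x(\eta)=\sum_{j=0}^k R_ja_j,\qquad b(\eta)=R_kb_0,\label{eq:chain}\\
ma_j=m_j(c_j-o_j)+\sum_{i>j}m_i\,(o_{j+1}-o_j).\nonumber
\end{gather}
This is the virtual manipulator of Vafa and Dubowsky \cite{vafa}. Let $\ell_j$ be the line through $a_0+\dots+a_{j-1}$ with direction $u_j$, and let $G_j$ be the rotation by $\eta_j$ about $\ell_j$. Then
\[
\varphi:=(x,b)=G_1\cdots G_k\,\varphi(0)\in\R^3\times S^2 .
\]

The \emph{design} is the list $(u_1,\dots,u_k,a_0,\dots,a_k,b_0)$. For fixed masses and axes, $(c_j)\mapsto(a_j)$ is an affine bijection, so every design is realized by some mass distribution. The arm is \emph{centrally mounted} if the vehicle's CoM lies on the adjacent joint axis. We then take $o_k=c_k$, so that $a_k=0$. A property is \emph{generic} if it holds outside a proper analytic subset of the connected space of designs, or of centrally mounted designs.

\subsection{The Tilt Index}

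Let $r$ and $r+e$ be the maximal ranks of $dx$ and $d\varphi$. A configuration is \emph{regular} if both are attained there. By analyticity, the regular configurations form an open dense set. Near each of them the constant rank theorem gives joint coordinates $(s,\theta,\zeta)\in\R^r\times\R^e\times\R^{k-r-e}$ with
\begin{equation}\label{eq:normal}
x=x(s),\qquad b=b(s,\theta),
\end{equation}
where $s\mapsto x(s)$ and $\theta\mapsto b(s,\theta)$ are embeddings.

We call $e\in\{0,1,2\}$ the \emph{tilt index}. It counts the directions in which the thrust axis can turn while the end-effector and the CoM stay fixed.

For $e=1$, the curves $\theta\mapsto b(s,\theta)$ are the \emph{tilt curves}. At regular configurations, $\ker dx$ is spanned by analytic vector fields $V$ on $\mathbb{T}^k$ built from minors of $dx$. The tilt curves are great circles exactly when the analytic functions $\det(b,Vb,V^2b)$ vanish. Hence there are two possibilities.
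\begin{itemize}
\item The arm has \emph{great-circle tilt}: all tilt curves are arcs of great circles.
\item The arm has \emph{curved tilt}: $\det(b,b_\theta,b_{\theta\theta})\neq0$ on an open dense set.
\end{itemize}
An arm is \emph{conical} if $r=3$, $e=1$, and $u\cdot b$ is a nonzero constant for some fixed unit vector $u$.

The next lemma says when the CoM cannot slide along a fixed thrust line.

\begin{lemma}\label{lem:slide}
Suppose that $e=0$, or that the arm has curved tilt and is not conical. Then $(b,0)\notin\im d\varphi$ on an open dense set.
\end{lemma}

\begin{proof}
Let $\pi$ send $(x,b)$ to the oriented line through $x$ with direction $b$. The space of lines has dimension four, and $\ker d\pi$ is spanned by $(b,0)$. Put $\varphi_j=G_j\cdots G_k\varphi(0)$ and $\varphi_{k+1}=\varphi(0)$. Let $d_j$ and $d_j'$ be the maximal ranks of $\varphi_j$ and $\pi\varphi_j$, so that $d_j-d_j'\in\{0,1\}$. It suffices to prove $d_1=d_1'$.

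Otherwise take the largest $j$ with $d_j=d_j'+1$. One joint raises a rank by at most one, so
\[
d_j'=d_{j+1}',\qquad d_j=d_{j+1}+1 .
\]
Work near a point with $\eta_j=0$ at which these four ranks are attained. Let $L$ and $Z$ be the local image manifolds of $\pi\varphi_{j+1}$ and $\varphi_j$. The first equality says that rotation about $\ell_j$ is tangent to $L$. It follows that $Z$ is open in $\pi^{-1}(L)$, so it contains segments $t\mapsto(x+tb,b)$. Also $\dim L\leq3$, since $d_j=5$ would give $e=2$.

If $j=k$, then $L$ is a single line fixed by $G_k$. It is thus $\ell_k$, and $d_k=0$, a contradiction. So $j<k$, and rotation about $\ell_{j+1}$ is also tangent to $L$. The two axes differ because $d_j>d_{j+1}$. The Lie algebra generated by these two rotations is tangent to $L$, and hence to $Z$.

\emph{Skew axes.} The algebra is $\mathfrak{se}(3)$, which is transitive on lines. This contradicts $\dim L\leq3$.

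\emph{Axes meeting at $O$.} The algebra consists of all rotations about $O$. A line missing $O$ has a three-dimensional orbit, so the distance from $O$ is constant on $L$. By analyticity it is constant on the whole image of $\pi\varphi_{j+1}$.

We claim that $|x-O|$ is constant on $Z$. This is clear if all later axes pass through $O$. If not, let $\ell_i$ be the first that misses $O$. The circle $G_i^{-1}O$ then has constant distance from every line in the image of $\pi\varphi_{i+1}$. Such a line must be the axis $\ell_i$ of the circle. Hence $d_{i+1}=d_{i+1}'=0$, and $\varphi_{i+1}$ is a constant fixed by $G_i$. Since $G_j,\dots,G_{i-1}$ fix $O$, the claim follows. It contradicts the presence of segments in $Z$.

\emph{Axes parallel to a unit vector $u$.} The algebra consists of the motions of the plane $u^\perp$. Lines with $0<|u\cdot b|<1$ have three-dimensional orbits, so $u\cdot b$ is a constant $\gamma$ on $L$, and hence on the image of $\varphi_j$. If $|\gamma|=1$, then $u_j,\dots,u_k$ are parallel to $u$ and $u\cdot x$ is constant. This again excludes the segments. So $|\gamma|<1$.

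Rotation about the line through $x$ parallel to $u$ is tangent to $Z$ and moves $b$. Apply $G_1\cdots G_{j-1}$ and put $u'=R_{j-1}u$. We find that $e=1$, and that on an open set the tilt curves lie on the circles $u'\cdot b=\gamma$. The tilt is curved, so $\gamma\neq0$. Thus $\im d\varphi$ contains $(u'^\perp+\R b)\times0=\R^3\times0$. Therefore $r=3$ and $\im db=\R(u'\times b)$.

For $i<j$ this gives $(u'\times R_{i-1}u_i)\cdot b=0$ along an arc of a small circle. Such an arc spans $\R^3$, so $R_{i-1}u_i\parallel u'$. By analyticity this also holds at $\eta=0$. Hence $u_1,\dots,u_{j-1}$ are parallel to $u$, and $u\cdot b\equiv\gamma$. The arm is conical, contrary to the hypothesis.
\end{proof}

\section{Reduced Dynamics Relative to the End-Effector}\label{sec:dyn}

\subsection{The Momentum Equation}

Put $z=Ex(\eta)$ and $n=Eb(\eta)$. The CoM is $c=p+z$, and $n$ is the thrust direction in the inertial frame. Let $-g\in\R^3$ be the acceleration of gravity, and let $T>0$ be the thrust per unit total mass. The linear momentum equation of \cite{wei}, with the contact force added, reads $\ddot c+g=Tn+f/m$. Equivalently,
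\begin{equation}\label{eq:dyn}
\ddot z+A=Tn,\qquad A:=\ddot p+g-f/m .
\end{equation}
The vector $A$ depends only on the task and its derivatives. Each remaining equation of motion contains its own torque input and only determines that input. Motions are therefore the smooth solutions of \eqref{eq:dyn} with $T>0$.

Let $\J$ be the space of infinite jets of motions \cite{lb}. Functions on $\J$ are smooth and depend locally on finitely many derivatives. Local coordinates are given by $c$, an angle about the thrust axis, $\eta$ and the wrench, with all their derivatives. In particular, the map $\J\to\mathbb{T}^k$ is open, and
\begin{equation}\label{eq:twist}
\det(n,\dot n,\ddot n)\neq0
\end{equation}
on an open dense set. A \emph{hover} is a constant motion.

\subsection{Completions of the Task}

Functions are \emph{independent} if any finitely many of them have linearly independent differentials. The \emph{jets} of a function are the function and all its time derivatives. We read $w$ in local coordinates.

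\begin{definition}[Completion]
A finite list $y$ of functions on a nonempty open set $\U\subset\J$ is a completion of the task with $\nu$ internal states if there are functions $\xi=(\xi_1,\dots,\xi_\nu)$ such that:
\begin{itemize}
\item $\xi$ and the jets of $(w,y)$ are independent;
\item every function on $\U$ is locally a function of finitely many of them.
\end{itemize}
The task defect $\nu^*$ is the least such $\nu$ over all $\U$ and $y$. It is infinite if there is no completion.
\end{definition}

Once $w(t)$ and $y(t)$ are prescribed, the motion is found by integrating $\nu$ first-order equations for $\xi$. The case $\nu=0$ says that $(w,y)$ is a flat output, and we then call $y$ a \emph{flat completion}. Thus $\nu^*\geq1$ excludes every flat output containing the task, of any order and on any open set.

\section{Differential Flatness of the Task}\label{sec:flat}

\subsection{Main Theorems}

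\begin{theorem}\label{thm:all}
For any arm and any regular configuration $\eta_0$, the following are equivalent.
\begin{itemize}
\item[(a)] The tilt index is $e=2$.
\item[(b)] Some $k-2$ functions of the joint angles form a flat completion on the set of all jets with $\eta$ near $\eta_0$.
\item[(c)] Every jet with $\eta=\eta_0$ has a neighborhood with a flat completion.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:local}
Suppose that $e=0$, or that $e=1$ and the tilt is curved.
\begin{itemize}
\item[(i)] If the arm is not conical, then $\nu^*\geq1$.
\item[(ii)] If the arm is not conical, $e=1$ and $r\geq1$, then $\nu^*=2$.
\item[(iii)] Conical or not, the arm has no flat completion on a neighborhood of any hover.
\end{itemize}
\end{theorem}

Every joint configuration occurs in some hover. So an arm without great-circle tilt has a flat completion near some hover if and only if $e=2$.

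\begin{theorem}\label{thm:generic}
The task defect $\nu^*$ has the following generic values.
\begin{center}
\normalfont
\begin{tabular}{l|cccc}
number of joints $k$ & $2$ & $3$ & $4$ & $\geq5$\\ \hline
generic arm & $4$ & $3$ & $2$ & $0$\\
generic centrally mounted arm & $2$ & $2$ & $2$ & $0$
\end{tabular}
\end{center}
Near every jet in an open dense set, the value is attained by a completion made of functions of the joint angles. In both classes, a generic arm has a flat completion somewhere if and only if $k\geq5$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:all}}

We first identify motions along which the linearized system obstructs flatness.

\begin{lemma}\label{lem:adjoint}
Let $\alpha,\beta\in\R^3$ satisfy $\beta\neq0$, $\beta\cdot b=0$ and $\alpha\cdot dx+\beta\cdot db=0$ at a configuration $\eta_0$. Consider a motion with $\eta\equiv\eta_0$ and constant $T$. Suppose that a nowhere zero function $h(t)$ satisfies
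\begin{equation}\label{eq:adjoint}
\frac{d^2}{dt^2}(hE\beta)=-ThE\alpha .
\end{equation}
Then there is no flat completion on a neighborhood of any jet of this motion.
\end{lemma}

\begin{proof}
Suppose that $y$ is one, and restrict the motion to a short interval on which its jets stay in the neighborhood. Let $\vartheta(t)\in\R^3$ have compact support in this interval. Vary the pose by $\delta E=\hat\vartheta E$ and $\delta p=-\vartheta\times z$, keeping $y$ and the wrench fixed. Flatness gives a compactly supported variation of the whole motion. With $(\delta x,\delta b)=d\varphi(\delta\eta)$, it satisfies
\[
\delta c=E\delta x,\quad \delta n=\vartheta\times n+E\delta b,\quad
\delta\ddot c=\delta T\,n+T\delta n .
\]
The vector $\Lambda=hE\beta$ is nonzero and orthogonal to $n$. Integration by parts gives
\begin{align*}
0&=\int(\Lambda\cdot\delta\ddot c-\ddot\Lambda\cdot\delta c)\,dt\\
&=T\int\big(\vartheta\cdot(n\times\Lambda)+h(\beta\cdot\delta b+\alpha\cdot\delta x)\big)\,dt .
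\end{align*}
The second term vanishes. Since $\vartheta$ is arbitrary, $n\times\Lambda=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Assume (a), and take $y=(s,\zeta)$ in \eqref{eq:normal}. The curves $w(t)$ and $y(t)$ determine $z=Ex(s)$, and then
\[
T=|\ddot z+A|,\qquad b(s,\theta)=E^\top(\ddot z+A)/T .
\]
The map $\theta\mapsto b(s,\theta)$ is a diffeomorphism onto an open subset of $S^2$. The last equation thus determines $\theta$, and places only an open condition on the jets of $(w,y)$. This proves (b), which implies (c).

Now let $e\leq1$. Choose a nonzero $\beta\perp b$ orthogonal to $db(\ker dx)$ at $\eta_0$. Then $\beta\cdot db$ vanishes on $\ker dx$, so it equals $-\alpha\cdot dx$ for some $\alpha$. Fix $T>0$. Equation \eqref{eq:adjoint} becomes
\[
\ddot h\beta+h\dot\Omega\times\beta
=-2\dot h\,\Omega\times\beta-h\,\Omega\times(\Omega\times\beta)-Th\alpha .
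\]
For $h\neq0$, this can be solved smoothly for $\ddot h$ and $\dot\Omega\in\beta^\perp$. Integrate it from $h(0)=1$. Then choose $p(t)$ so that \eqref{eq:dyn} holds with $\eta\equiv\eta_0$ and zero wrench. By Lemma~\ref{lem:adjoint}, (c) fails at the jets of this motion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

Until the proof of (iii), assume that the arm is not conical. The lower bounds are local. We may therefore shrink $\U$ so that a function which is not identically zero is nowhere zero, and we do so without further comment.

We arrange that \eqref{eq:normal}, \eqref{eq:twist} and the conclusion of Lemma~\ref{lem:slide} hold on $\U$. If $e=1$, we also arrange $\det(b,b_\theta,b_{\theta\theta})\neq0$. Along any curve in $\U$ on which $E$ is constant, we then have two properties.
\begin{itemize}
\item[(P1)] If $z$ is constant and $n$ stays on a great circle, then $n$ is constant.
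\item[(P2)] If the derivative of $z$ is a nonzero multiple of $n$, then the derivative of $n$ is nonzero.
\end{itemize}
Indeed, (P1) holds because a tilt curve contains no arc of a great circle, and (P2) is Lemma~\ref{lem:slide}. Below, a variable used as a subscript denotes a partial derivative.

\begin{lemma}\label{lem:top}
Let the jets of a function $\lambda$ and a possibly infinite list $\chi$ be independent on $\U$. Suppose that $z$, $A$ and the time derivative of each member of $\chi$ are functions of $(\lambda,\chi)$, and that $E$ is a function of $\chi$. Then $z_\lambda=0$.
\end{lemma}

\begin{proof}
Suppose $z_\lambda\neq0$. Two differentiations give
\[
Tn=z_\lambda\ddot\lambda+z_{\lambda\lambda}\dot\lambda^2+v_1\dot\lambda+v_0,
\]
where $v_0$ and $v_1$ are functions of $(\lambda,\chi)$. Varying $\ddot\lambda$ alone fixes $z$ and moves $Tn$ on a straight line. By (P1), $n$ stays constant, so $n=\pm z_\lambda/|z_\lambda|$. In particular, $n$ does not depend on $\dot\lambda$. Take the cross product of the displayed identity with $n$. The coefficient of $\dot\lambda^2$ gives $n\times z_{\lambda\lambda}=0$, that is, $n_\lambda=0$. This contradicts (P2).
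\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(i)]
Let $y$ be a flat completion. Apply Lemma~\ref{lem:top} with $\lambda$ the highest derivative of a component of $y$ that occurs in $z$, and repeat. This shows that $z$ is a function of the jets of $w$ alone.

The transformations $p(t)\mapsto p(t)+p_0+tp_1$ preserve \eqref{eq:dyn} and $z$. Hence $z$ does not depend on $p$ or $\dot p$. Lemma~\ref{lem:top} also removes any dependence on $p^{(N)}$ with $N\geq2$. Consequently, varying $\ddot p$ alone fixes $z$, $\ddot z$ and $E$. By \eqref{eq:dyn} it moves $n$ over an open subset of $S^2$. This contradicts $e\leq1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(ii)]
\emph{Step 1: two internal states suffice.}
Put $N=b\times b_\theta$. Since
\[
\det(N,N_\theta,N_{\theta\theta})=\det(b,b_\theta,b_{\theta\theta})^2\neq0,
\]
the function $N\cdot x_{s_r}$ cannot vanish on an interval of $\theta$. Thus $x_{s_r}$, $b$ and $b_\theta$ are linearly independent on an open dense set. There \eqref{eq:dyn} can be solved for $(\ddot s_r,T,\theta)$ in terms of $s$, $\dot s$, $\ddot s_1,\dots,\ddot s_{r-1}$ and the jets of $w$. Hence
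\[
y=(s_1,\dots,s_{r-1},\zeta),\qquad \xi=(s_r,\dot s_r)
\]
is a completion with two internal states. From now on $\U$ lies over this dense set.

\emph{Step 2: a minimal counterexample.}
Call $(\xi;y_1,\dots,y_l)$ a \emph{closed family} on an open subset of $\U$ if:
\begin{itemize}
\item $\xi$ is a single function or is absent;
\item $\xi$ and the jets of $(w,y_1,\dots,y_l)$ are independent;
\item $z$ and $\dot\xi$ are functions of these variables.
\end{itemize}
A completion with $\nu\leq1$ gives a closed family. Suppose that one exists, and take $l$ minimal over all nonempty open subsets. The functions $s_r$ and $\dot s_r$ are determined by $z$, $\dot z$ and the jets of $w$. By Step 1 they and the jets of $w$ are independent. Therefore $l\geq1$.

The function $\xi$ must be present. Otherwise Lemma~\ref{lem:top} shows that $z$ does not involve the jets of $y_l$, and $y_l$ can be dropped. For the same reason $z_\xi$ is not identically zero, so we assume $z_\xi\neq0$.

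Write $\dot\xi=F$. If $F$ involved no jet of $y_l$, we could include $\xi$ in $\chi$, apply Lemma~\ref{lem:top}, and again drop $y_l$. So let $y_l^{(M)}$ be the highest derivative of $y_l$ in $F$. Choose the family, with this $l$, so that $M$ is minimal. If $M=0$, we can solve $\dot\xi=F$ for $y_l$. Then $\xi$ can take the place of $y_l$ in a closed family with no internal variable, which was just excluded. Hence $M\geq1$. Put
\[
\lambda=y_l^{(M)},\qquad \mu=y_l^{(M-1)},\qquad \sigma=y_l^{(M-2)} .
\]
If $M=1$, all derivatives with respect to $\sigma$ are read as zero.

Suppose that $F=F_0+F_1\lambda$, with $F_0$ and $F_1$ independent of $\lambda$. Take a first integral $\tilde\xi$ of $\partial_\mu+F_1\partial_\xi$ with $\tilde\xi_\xi\neq0$ and of order less than $M$ in $y_l$. Its time derivative also has order less than $M$, contrary to minimality. We may therefore assume
\begin{equation}\label{eq:nonaffine}
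F_{\lambda\lambda}\neq0 .
\end{equation}
Lemma~\ref{lem:top} applies in turn to each $y_l^{(j)}$ with $j\geq M$, from the highest down, with $\xi$ in $\chi$. So $z$ has order at most $M-1$ in $y_l$.

\emph{Step 3: $\xi$ moves the CoM along the thrust axis.}
The vector $\ddot z$ is affine in $\dot\lambda$, with coefficient
\[
v=z_\xi F_\lambda+z_\mu .
\]
Since $v_\lambda=z_\xi F_{\lambda\lambda}\neq0$, we may assume $v\neq0$. Varying $\dot\lambda$ and using (P1) gives $n=\pm v/|v|$. Varying $\lambda$ fixes $z$ and moves $v$ on a straight line, so (P1) gives $n_\lambda=0$. It follows that $z_\xi$ and $z_\mu$ are both parallel to $n$.

Write $z_\mu=hz_\xi$. Replace $\xi$ by a first integral $\tilde\xi$ of $\partial_\mu-h\partial_\xi$, again with $\tilde\xi_\xi\neq0$ and of order less than $M$ in $y_l$. This multiplies $F_{\lambda\lambda}$ by $\tilde\xi_\xi$, so \eqref{eq:nonaffine} persists. In the new variables $z_\mu=0$. We now have
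\[
z_\xi=\varrho n,\qquad \varrho\neq0,
\]
and $z$, $\varrho$ and $n$ have order at most $M-2$ in $y_l$. By (P2), $\kappa:=n_\xi$ is nonzero. Put $B=n\times\kappa/|\kappa|$.

\emph{Step 4: the thrust axis is confined to a fixed plane.}
Write the time derivative as $F\partial_\xi+D$, where $D$ shifts the jets of $(w,y_1,\dots,y_l)$. The operator $D$ commutes with $\partial_\xi$. Equation \eqref{eq:dyn} becomes
\[
Tn=\dot Fz_\xi+F^2z_{\xi\xi}+2F\,Dz_\xi+D^2z+A .
\]
Its components along $\kappa$ and $B$ are
\begin{align}
\varrho|\kappa|^2F^2+2F\,\kappa\cdot Dz_\xi+\kappa\cdot(D^2z+A)&=0,\label{eq:kappa}\\
2F\,B\cdot Dz_\xi+B\cdot(D^2z+A)&=0.\label{eq:B}
\end{align}
Here $Dz_\xi$ is independent of $\lambda$ and affine in $\mu$, with coefficient $z_{\xi\sigma}$. The vector $D^2z+A$ is affine in $\lambda$, with coefficient $z_\sigma$.

If $\kappa\cdot z_\sigma$ vanished identically, \eqref{eq:kappa} would make $F$ a root of a quadratic whose coefficients do not involve $\lambda$. This contradicts \eqref{eq:nonaffine}. So we may assume $\kappa\cdot z_\sigma\neq0$.

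Differentiating \eqref{eq:B} twice in $\lambda$ gives
\begin{equation}\label{eq:BD}
B\cdot Dz_\xi=0 .
\end{equation}
The coefficient of $\mu$ in \eqref{eq:BD} and that of $\lambda$ in \eqref{eq:B} now give $B\cdot z_{\xi\sigma}=0$ and $B\cdot z_\sigma=0$. Therefore
\begin{gather*}
B_\xi\cdot z_\sigma=-B\cdot z_{\xi\sigma}=0,\\
B_\xi\cdot n=-B\cdot\kappa=0,\qquad B_\xi\cdot B=0 .
\end{gather*}
Since $\kappa\cdot z_\sigma\neq0$, the vectors $z_\sigma$, $n$ and $B$ form a basis. Hence $B_\xi=0$, and $\dot B=DB$ is also independent of $\xi$.

The time derivative of $z_\xi=\varrho n$ is $Fz_{\xi\xi}+Dz_\xi$, which is orthogonal to $B$ by \eqref{eq:BD}. Thus $B\cdot\dot n=0$, and so $\dot B\cdot n=0$. Differentiating the last identity in $\xi$ gives $\dot B\cdot\kappa=0$. Also $\dot B\cdot B=0$. We conclude that $\dot B=0$.

Now $n$, $\dot n$ and $\ddot n$ are all orthogonal to $B$, contrary to \eqref{eq:twist}. No closed family exists, and $\nu^*=2$.
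\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(iii)]
By (i), only conical arms remain. For these, $u\cdot db=0$ and $|u\cdot b|<1$ at every configuration. Lemma~\ref{lem:adjoint} applies at any hover with $\alpha=0$, $\beta=u-(u\cdot b)b$ and $h=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

The three-joint case needs one more count. It is a relative degree computation, as in \cite{marino}. When $k=r=3$, we can locally regard $b$ as a vector field in the variable $x$. Let $\nabla$ denote the directional derivative, and put
\[
K=\nabla_bb,\qquad K'=\nabla_Kb+\nabla_bK .
\]

\begin{lemma}\label{lem:three}
If $k=r=3$ and $\det(b,K,K')\not\equiv0$, then $\nu^*=3$. Near every jet in an open dense set, this value is attained by a function of the joint angles.
\end{lemma}

\begin{proof}
Work over the open dense set where $dx$ is invertible and the determinant is nonzero. There $z$, $v=\dot z$ and the jets of $(w,T)$ are coordinates, and $n=Eb(E^\top z)$. On functions that do not involve the jets of $T$, the time derivative is $Y+TX_0$, where
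\[
Y=v\cdot\partial_z-A\cdot\partial_v+D_w,\qquad X_0=n\cdot\partial_v,
\]
and $D_w$ shifts the jets of $w$.

A completion has at least one component $y$, since the jets of $(w,T)$ are independent. Let $y^{(\rho)}$ be the first of its jets to involve the jets of $T$. This exists because the jets of $(w,y)$ are independent. Let $T^{(j)}$ be the highest derivative of $T$ in $y^{(\rho)}$. After shrinking, $y^{(\rho+i)}$ can replace $T^{(j+i)}$ as a coordinate for every $i\geq0$. Hence there is no second component, and $\nu=6+j-\rho$.

Suppose $\rho\geq4$. Then $X_0$ annihilates $y$, $\dot y$ and $\ddot y$. So $y$ and $\dot y$ are also annihilated by
\[
X_1=[X_0,Y]=n\cdot\partial_z-(\nabla_vn+D_wn)\cdot\partial_v .
\]
For a vector $q$ that does not depend on $v$,
\[
[q\cdot\partial_v,X_1]=-(\nabla_qn+\nabla_nq)\cdot\partial_v .
\]
Taking $q=n$ and then $q=EK$ shows that $(EK)\cdot\partial_v$ and $(EK')\cdot\partial_v$ annihilate $y$ and $\dot y$. By the determinant condition, neither function depends on $v$. Since $\dot y=y_z\cdot v+D_wy$, we get $y_z=0$. Thus $y$ is a function of the jets of $w$, a contradiction. Therefore $\rho\leq3$ and $\nu\geq3$.

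For the reverse bound take $y=\Phi(x)$, with $\nabla\Phi\neq0$ and $b\cdot\nabla\Phi=0$. In the end-effector frame, \eqref{eq:dyn} is
\begin{equation}\label{eq:body}
\ddot x+2\Omega\times\dot x+\dot\Omega\times x+\Omega\times(\Omega\times x)+E^\top A=Tb .
\end{equation}
Hence $\ddot y$ does not involve $T$, and the coefficient of $T$ in $y^{(3)}$ is
\[
2\nabla^2\Phi(b,\dot x)-2\Omega\cdot(b\times\nabla\Phi).
\]
This is nonzero on an open dense set, because $\Omega$ is free. There $y$ has relative degree three, so $y$, $\dot y$, $\ddot y$ and the jets of $w$ are independent \cite[Sec.~4.1]{isidori}. Thus $\nu=3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
After denominators are cleared, each condition below is the nonvanishing of an analytic function of the design and of $\eta$. One example therefore establishes it for generic designs, on an open dense set of configurations.

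\emph{Two joints.} Suppose $\det(b,x_{\eta_1},x_{\eta_2})\neq0$. Then \eqref{eq:dyn} can be solved for $(\ddot\eta,T)$, so $\eta$, $\dot\eta$ and the jets of $w$ are coordinates. The only completion is the empty list, and $\nu^*=4$. The condition holds at $\eta=0$ if $a_0=a_1=0$, $a_2=b_0$, and $u_1,u_2,b_0$ are linearly independent.

\emph{Three joints.} Let $u_2=u_3=b_0$ make an angle in $(0,\pi/2)$ with $u_1$. Let $a_0=a_1=0$, and let $a_2,a_3$ be nonzero and orthogonal to $u_2$. Put $U(\eta_1)=R_1u_2$. Then $b=U$ and $x\cdot U=0$. The map $dx$ is invertible where $R_2a_2\times R_3a_3\neq0$ and $x\cdot U'\neq0$. There $\nabla\eta_1=\varepsilon U$, with $\varepsilon=-1/(x\cdot U')$. It follows that $K=\varepsilon U'$, $\nabla_Kb=0$ and
\[
\det(b,K,K')=\varepsilon^3\det(U,U',U'').
\]
This is nonzero because $U$ traces a small circle. Lemma~\ref{lem:three} gives $\nu^*=3$.

\emph{Four joints.} Extend the last example by $u_4=u_2$ and $a_4=0$, and now let $b_0$ make an angle in $(0,\pi/2)$ with $u_4$. Let $V$ be the field of signed $3\times3$ minors of $dx$. Where $dx$ has rank three, $V$ is a nonzero multiple of $\partial_{\eta_4}$, which moves $b$ on a small circle. Hence $\det(b,Vb,V^2b)\not\equiv0$. For any four-joint arm, this condition implies $r=3$, $e=1$ and curved tilt. In the example $db$ also attains rank two, whereas it has rank at most one for a conical arm. Theorem~\ref{thm:local}(ii) gives $\nu^*=2$. The example is centrally mounted, so it serves for both rows.

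\emph{Five or more joints.} Extend the example again, with $a_j=0$ for $j\geq4$ and with $u_4,u_5,b_0$ linearly independent. At $\eta_4=\dots=\eta_k=0$, joints four and five turn $b$ in two independent directions and fix $x$. Thus $d\varphi$ attains rank five, and $e=2$. Theorem~\ref{thm:all} gives $\nu^*=0$ in both rows.

\emph{Central mounting with two or three joints.} Here $x$ does not depend on $\eta_k$, and generically $r=k-1$. The last joint moves $b$ on a circle whose angular radius is the angle between $u_k$ and $b_0$. So generically $e=1$ and the tilt is curved. The arm is not conical because $r<3$. Theorem~\ref{thm:local}(ii) gives $\nu^*=2$.

All the completions exhibited consist of functions of the joint angles. Finally, a generic arm with $k\leq1$ has $e=0$, or has $r=0$ and curved tilt. By Theorem~\ref{thm:local}(i) it has no flat completion.
\end{proof}

\subsection{Results Discussion}\label{sec:discussion}

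\emph{Design.} The condition $e=2$ requires $k\geq r+2$. Two joints are needed for tilting, and one more for each direction in which the CoM moves relative to the end-effector. A short arm can meet the condition only by restricting that motion. For $k=2$ it forces $r=0$, which is the design of \cite{wk}. Theorem~\ref{thm:all} thus shows that this restriction on the CoM is necessary for a two-joint arm whose pose is to be a flat output at all velocities and accelerations.

\emph{Control.} In free flight with $e=2$, the state and the inputs are functions of $(w,y)$ and their first four derivatives. An endogenous dynamic feedback then turns the system locally into chains of integrators \cite{lb}. Tracking designs for such chains, including that of \cite{wei}, can be applied to the end-effector pose itself. A positive defect does not prevent exact tracking. It says that internal states remain, whose behavior must be handled separately, as in \cite{wpk}.

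\emph{Great-circle tilt.} The curvature hypothesis cannot be dropped from Theorem~\ref{thm:local}(i). Consider a planar arm with three axes parallel to $u$, with $b_0\perp u$, $r=2$ and $e=1$. Here $u\cdot x$ is constant. The components of \eqref{eq:body} in $u^\perp$ determine $T$ and $\theta$. With $y=(u\times\Omega)\cdot x$, the remaining component is
\[
2\dot y+\big((u\cdot\Omega)\Omega-u\times\dot\Omega\big)\cdot x
=|\Omega|^2\,u\cdot x-u\cdot E^\top A .
\]
This equation and the definition of $y$ determine $x$ from an arbitrary $y(t)$ wherever
\[
\det\big(u,\;u\times\Omega,\;(u\cdot\Omega)\Omega-u\times\dot\Omega\big)\neq0 .
\]
So this arm has $\nu^*=0$, through a velocity-dependent output that is valid only while the end-effector rotates. It has no flat completion near a hover, by Lemma~\ref{lem:adjoint} with $\alpha=0$ and $\beta=u$.

We have not determined $\nu^*$, or decided flatness near hover, for general arms with great-circle tilt. This class contains the centrally mounted arms with $e=1$ whose mounting axis is perpendicular to the thrust, the simplifying geometry used in the derivations of \cite{wei}. For all such arms, Theorem~\ref{thm:all} still gives a motion through every regular configuration near which no flat completion exists.

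\section{Conclusion}

For the model studied here, the whole system is flat with any arm, but flatness with the end-effector pose among the outputs depends on the mechanism. A generic arm needs five joints. With two, three or four joints it retains at least four, three or two internal states, and a generic centrally mounted arm retains at least two. Functions of the joint angles attain these bounds, and outputs of higher order cannot improve them. The local classification of arms with great-circle tilt remains open.

\end{document}
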